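# A DIRECT PROOF OF THE POLYHEDRAL ANNEXATION THEOREM

Claude

*Autonomous unpublished manuscript*

Glover's polyhedral annexation generates valid inequalities for the set of points lying outside the interiors of finitely many polyhedra. We give a short proof of its completeness that uses no theorem of the alternative, separation argument or duality. For every valid inequality, annexation yields a polyhedron whose interior contains all points violating that inequality. The half space opposite to any support or facet of the feasible convex hull is obtained exactly. For other valid inequalities this holds if and only if the inequality is a nonnegative combination of the original rows. The condition is automatic when the feasible set is nonempty and the trivial inequality $-1\le 0$ is available.

## 1. Introduction

The main theorem of Glover [4, Theorem 4.2] asserts that one operation, the annexation of a polyhedron to another, suffices to generate all valid inequalities for a broad class of combinatorial problems. Its proof expands the constraints into a union of linear systems and then, implicitly, applies Farkas' lemma to each system. The difficulty resides in that lemma, which is itself a special case of the theorem.

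This note proves the theorem from the definitions. We show how to select one annexation parameter, namely as the least value meeting finitely many lower bounds. A single induction then finishes the argument. There is no preliminary expansion of the constraints, no appeal to Farkas' lemma, and no distinction between consistent and inconsistent systems. The whole proof consists of Theorems 4.1 and 4.2 below, and it works over any ordered field.

The statement in [4] needs a small qualification, since annexation alone cannot always weaken a constant term. Corollary 4.3 identifies the exact condition, and so establishes the statement in every instance where it is true. These instances include all supports and facets, with no boundedness or regularity assumption.

The gain is one of simplicity only. As in [4], the number of annexations used may be exponential.

## 2. Formulation

A *polyhedron* will be specified by a nonempty finite set $P$ of affine functions of $t\in\mathbb R^n$, called its *rows*. Its *region* is the set where all rows are nonnegative. Its *interior*, in the algebraic sense of [4], is the set where all rows are positive.

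We are given polyhedra $P_1,\dots,P_w$, $w\ge1$, called *blocks*. The feasible set is

$$F=\{t:\ \text{every block has a row } u \text{ with } u(t)\le 0\}.$$

For the mixed integer programming (MIP) problem, $t$ is the vector of nonbasic variables. A constraint $x_i\ge0$ contributes the block $\{-x_i\}$, and an integer variable of finite range contributes blocks $\{x_i-k,\ k+1-x_i\}$.

To *annex* $Q$ to $P$ at a row $u\in P$ is to form

$$(P-\{u\})\ \cup\ \{\alpha_v u+\beta_v v:\ v\in Q\},\qquad \alpha_v,\beta_v\ge0. \tag{1}$$

A polyhedron is *obtainable* if it arises from the blocks by finitely many annexations. For example, $\{0\}$ is obtainable: annex $P_1$ with zero parameters at each row of $P_1$.

Wherever $P$ and $Q$ each have a nonpositive row, so does (1). Hence no obtainable polyhedron has a point of $F$ in its interior.

We say that *the half space $v_0\ge0$ is obtained* if some obtainable polyhedron has $v_0$ as a row and its other rows are redundant, meaning that their deletion changes neither region nor interior. (A finite system describing a half space must contain a positive multiple of its inequality, so the first requirement is only a normalization.) The stricter demand that there be no other rows is treated in Corollary 4.4.

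Finally, we identify the point $t$ with the vector $(1,t)$, and each affine function with the corresponding linear form in $y=(y_0,\dots,y_n)$. The constant $1$ becomes the form $e(y)=y_0$. The counterpart of $F$ is

$$K=\{y:\ \text{every block has a row } u \text{ with } u(y)\le0\}.$$

If $y\in K$ and $y_0>0$, then $y/y_0$ is a point of $F$.

## 3. Inequalities from disjunctions

Annexation is closely related to the disjunctive cut principle of Balas [1] and Jeroslow [5]. Sherali and Shetty [10] give a common account. The established argument for completeness runs as follows. Each choice of rows $u_i\in P_i$ defines a system $u_1\le0,\dots,u_w\le0$, and $F$ is the union of the solution sets. One first shows that annexation can produce a polyhedron with one row $\sum_i\lambda_iu_i$ for each system. Given a valid inequality $v_0\le0$, one then seeks multipliers making every such row equal to $v_0$.

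Two matters are passed over in [4]. The first is the constant term. For the single block $\{t_1\}$, the inequality $t_1-1\le0$ is valid, but every obtainable row is a multiple of $t_1$. The second is inconsistency. For the blocks

$$\{t_1\},\qquad \{1-t_1,\ t_2\},\qquad\{-1\}, \tag{2}$$

the inequality $t_2\le0$ defines a facet, but no combination of the rows $t_1,\ 1-t_1,\ -1$ equals $t_2$. This difficulty is well known in disjunctive programming, and Blair and Jeroslow [3] determine when the disjunctive construction gives all valid cuts. The argument of [4] can be completed by using affine forms of Farkas' lemma for consistent and for inconsistent systems, and it then leads to our Theorem 4.2. Our contribution is the direct proof.

Its ingredients are classical. The set $G(u)$ below is one step of the double description method of Motzkin, Raiffa, Thompson and Thrall [9], although we do not need the theorem justifying that method. Equivalently, it is Fourier–Motzkin elimination of a multiplier, and Kuhn [8] proves Farkas' lemma by elimination. The choice of the multiplier resembles the one-dimensional step of the Hahn–Banach theorem. Other short proofs of Farkas' lemma, which is the case of one-row blocks, appear in [2, 6, 7]. None of these results is assumed here.

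## 4. Fundamental results

For a finite set $G\subset\mathbb R^{n+1}$ and a linear form $u$, let $G(u)$ consist of the vectors $b\in G$ with $u(b)\le0$, together with the vectors

$$b+\tau a,\qquad\text{where } a,b\in G,\quad u(b)\le0<u(a),\quad \tau=-u(b)/u(a). \tag{3}$$

The form $u$ vanishes at the vectors (3). Thus $G(u)$ is a finite, possibly empty, set of nonnegative combinations of members of $G$, and $u\le0$ on $G(u)$.

The first result supplies the annexation parameter.

**Theorem 4.1.** *Let $u,v$ be linear forms, let $\varphi$ be the minimum of two linear forms, and let $G$ be finite. If $v\ge\varphi$ on $G(u)$, then $v+\lambda u\ge\varphi$ on $G$ for some $\lambda\ge0$.*

**Proof.** Take the least $\lambda\ge0$ for which $f=v+\lambda u$ satisfies $f(a)\ge\varphi(a)$ at every $a\in G$ with $u(a)>0$. Consider $b\in G$ with $u(b)\le0$. If $\lambda=0$, then $f(b)=v(b)\ge\varphi(b)$. Otherwise $f(a)=\varphi(a)$ for some $a\in G$ with $u(a)>0$, and with $\tau$ as in (3),

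$$f(b)+\tau f(a)=v(b+\tau a)\ \ge\ \varphi(b+\tau a)\ \ge\ \varphi(b)+\tau\varphi(a).$$

Cancelling $\tau f(a)=\tau\varphi(a)$ gives $f(b)\ge\varphi(b)$. ∎

Geometrically, the hyperplane $v=0$ is rotated about its intersection with $u=0$ just far enough to accommodate the vectors on the positive side of $u$. The vectors (3) ensure that nothing is lost on the other side.

The main result now follows.

**Theorem 4.2.** *If $v_0\le0$ at all points of $F$, then there is an obtainable polyhedron $R$ each of whose rows has the form*

$$\theta v_0+(1-\theta),\qquad 0\le\theta\le1. \tag{4}$$

*In particular, every point with $v_0>0$ lies in the interior of $R$.*

**Proof.** Put $\varphi=\min(v_0,e)$. Then $\varphi\le0$ on $K$, since a vector of $K$ with $e>0$ is a positive multiple of a point of $F$. Call a finite set of vectors *covered* if there is an obtainable polyhedron all of whose rows are at least $\varphi$ on that set. We claim that every finite set is covered.

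Let $P$ be a block, and suppose that $G(u)$ is covered, by $Q_u$ say, for each $u\in P$. Starting from $P$, annex $Q_u$ at $u$ for each $u\in P$ in turn, taking as new rows the forms $v+\lambda u$, $v\in Q_u$, given by Theorem 4.1. The resulting polyhedron covers $G$.

Consequently, if some finite set $G_0$ is not covered, we can successively choose $u_i\in P_i$, $i=1,\dots,w$, so that $G_i=G_{i-1}(u_i)$ is not covered. Now $u_i\le0$ on $G_i$, and hence on $G_w$, whose members are nonnegative combinations of members of $G_i$. Thus $G_w\subset K$, and $\{0\}$ covers $G_w$. This contradiction proves the claim.

Choose a basis $b_0,\dots,b_n$ of $\mathbb R^{n+1}$ with $b_1,\dots,b_n$ in the kernel of $v_0-e$, and let $R$ cover $\{\pm b_0,\dots,\pm b_n\}$. For a row $f$ of $R$, the inequalities $f(\pm b_i)\ge\varphi(\pm b_i)$ say that $f(b_i)$ lies between $v_0(b_i)$ and $e(b_i)$. Choose $\theta\in[0,1]$ so that $f=\theta v_0+(1-\theta)e$ at $b_0$. This equation also holds at $b_1,\dots,b_n$, where $f=v_0=e$, and so it holds identically. ∎

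To illustrate, take the blocks (2) with $v_0=t_2$. Annexing the first block to the second at $1-t_1$ gives $R=\{1,t_2\}$, with $\theta=0$ and $\theta=1$. This is the half space $t_2\ge0$.

The assertion of [4, Theorem 4.2] can now be read off.

**Corollary 4.3.** *Assume $v_0\le0$ on $F$. The half space $v_0\ge0$ is obtained in each of the following cases:*

(i) *$v_0=0$ is a support of the convex hull of $F$, that is, $\sup_F v_0=0$;*

(ii) *$F$ is nonempty and $\{-1\}$ is obtainable;*

(iii) *$F$ is empty and $v_0=1$.*

*In general, it is obtained if and only if $v_0$ is a nonnegative combination of rows of the blocks.*

**Proof.** A row of the form (4) is redundant in the presence of $v_0$. It therefore suffices to make $v_0$ a row of $R$ while keeping all rows of that form.

Let $\theta^*$ be the largest value of $\theta$ in $R$. Some row is nonpositive at each point of $F$. So if $F$ is nonempty, then $\theta^*>0$ and $v_0\le1-1/\theta^*$ on $F$. In case (i) this forces $\theta^*=1$. In case (ii), annexing $\{-1\}$ at the row belonging to $\theta^*$, with parameters $1/\theta^*$ and $(1-\theta^*)/\theta^*$, changes that row to $v_0$. In case (iii), $R=\{1\}$.

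The final condition is necessary by (1). Conversely, let $v_0=\sum_i\mu_iu_i$, with $\mu_i\ge0$ and each $u_i$ a row of a block. Start from $\{0\}$ and add the terms one at a time, annexing a block containing $u_i$ at the current partial sum. This gives an obtainable $Q$ with $v_0\in Q$. Annex $Q$ to $R$ at any row, with $(\alpha_v,\beta_v)=(0,1)$ for $v=v_0$ and $(1,0)$ otherwise. The result consists of $v_0$ and rows of $R$. ∎

The block $\{-1\}$ can always be adjoined without changing $F$. With that convention, (ii) covers every valid inequality of a feasible problem.

The same proof also determines when redundant rows can be avoided altogether, which is the form of the conclusion sought in the proof of [4].

**Corollary 4.4.** *The one-row polyhedron $\{v_0\}$ is obtainable if and only if $v_0\le0$ on $K$.*

**Proof.** By (1), every obtainable polyhedron has a nonpositive row at each vector of $K$, which gives necessity. For sufficiency, replace $e$ by $v_0$ in the proof of Theorem 4.2. The inequality $\varphi\le0$ on $K$ now holds by assumption, and every row of $R$ equals $v_0$. ∎

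In example (2), the vector $(0,0,1)$ belongs to $K$, so a redundant row is unavoidable. When every block has one row, Corollary 4.4 is Farkas' lemma.

## 5. Applications in mixed integer programming

Write the rows of an obtainable polyhedron in tableau form, $v_p=v_{p0}-\sum_jv_{pj}t_j$. If the linear programming vertex $t=0$ lies in its interior, the associated cut of [4], allowing negative edge extensions, is

$$\sum_j\Big(\max_p\ v_{pj}/v_{p0}\Big)\,t_j\ \ge\ 1. \tag{5}$$

We recover the principal consequence of Glover's theorem [4, Corollary 4.3].

**Corollary 5.1.** *Let $v_0\le0$ be a supporting inequality of the convex hull of $F$ that is violated at $t=0$. Then it is the cut (5) of an obtainable polyhedron, after redundant rows are deleted.*

**Proof.** By Corollary 4.3(i), only the row $v_0$ need remain. Its constant term is positive, and (5) is then a rescaling of $v_0\le0$. ∎

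For a feasible MIP problem in which $\{-1\}$ is obtainable, even this deletion is unnecessary. The latter condition holds as soon as the constraints include bounds $l\le x_i\le r$ with $l<r$, since the rows $l-x_i$ and $x_i-r$ have a negative constant sum.

**Corollary 5.2.** *Assume that each block has one row or has the form $\{u,1-u\}$, that $F$ is nonempty, and that $\{-1\}$ is obtainable. Then $\{v_0\}$ is obtainable whenever $v_0\le0$ on $F$.*

**Proof.** By Corollary 4.4 we must show that $v_0(y)\le0$ for $y\in K$. The same corollary, applied to $\{-1\}$, gives $y_0\ge0$, and the case $y_0>0$ is immediate.

Let $y=(0,d)$ and choose $t\in F$. Along the ray $t+sd$, $s\ge0$, the rows of the one-row blocks do not increase. For a block $\{u,1-u\}$, the function $u$ is either constant on the ray or eventually stays outside $[0,1]$. Hence $t+sd\in F$ for all large $s$. Then $v_0(t)+s\,v_0(y)\le0$ for all large $s$, and so $v_0(y)\le0$. ∎
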